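\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Stage-wise Conservative Kernel Bandits:\\ Optimal Rates from Tight Confidence Bounds under Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

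\begin{document}
\maketitle

\begin{abstract}
We consider bandits whose reward and safety constraint are unknown functions in a reproducing kernel Hilbert space, and in which every action played must be safe. The learner has to grow a certified region using confidence bounds built from adaptively collected data. The known bounds are wider than their fixed-design counterparts by a factor $\sqrt{\gamma_T}$, where $\gamma_T$ is the maximum information gain. We remove this factor for every kernel. We construct an estimator whose error, at all rounds and all actions, is at most the Gaussian process posterior standard deviation times a factor polylogarithmic in the horizon and in a covering number of the domain. This holds for every sampling rule that sees the observations only through the estimator, and no estimator achieves it without a restriction on the rule. The resulting algorithm, \textit{stage-wise conservative kernel UCB} (SCKUCB), is safe in all rounds with high probability. It finds an $\epsilon$-optimal safely reachable action after $n$ samples once $n\gtrsim\gamma_n/\epsilon^2$, where earlier guarantees need $n\gtrsim\gamma_n^2/\epsilon^2$. Its regret is $\tO(\sqrt{T\gamma_T})$ plus the cost of these $n$ rounds. For Mat\'ern kernels, the rates $\epsilon^{-2-d/\nu}$ and $T^{(\nu+d)/(2\nu+d)}$ match the lower bounds for the problem without any constraint.
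\end{abstract}

\section{Introduction}

An algorithm that adjusts a dose, a controller or a live recommender is judged on each of its decisions. Stage-wise conservative bandits model this by requiring every action to retain a fixed fraction of the value of a baseline \citep{khezeli,source}. For linear rewards, \citet{source} showed that the requirement adds only a logarithmic term to the regret. They noted that the corresponding methods for nonlinear functions \citep{sui15,sui18} had no regret bounds, and they left models beyond the linear one to future work. In this paper we ask whether a nonlinear function can be optimized safely at the best rate that is possible without safety.

The obstacle is statistical. Let $\sigma_t(x)$ be the Gaussian process (GP) posterior standard deviation. If the sampling locations are fixed in advance, kernel regression has error $\tO(\sigma_t(x))$. If they depend on earlier observations, the known bound is $\tO(\sqrt{\gamma_T}\,\sigma_t(x))$, and for kernels of finite smoothness $\gamma_T$ is a power of $T$. Optimal unconstrained algorithms avoid the loss by sampling in batches whose locations do not depend on their own noise. A safe learner cannot simply do the same. The set of places where it may sample is computed from the data, and this set may have to be enlarged many times in succession. Moreover, a single wrong confidence bound can lead to an unsafe action.

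Our main result, Theorem~\ref{thm:conf}, gives an estimator with error $\tO(\sigma_t(x))$ under unlimited rounds of adaptivity, provided that the sampling rule reads the estimator's output and not the raw observations. It needs no additional samples. With it, we prove that safe exploration attains the rates of unconstrained kernel bandits (Theorem~\ref{thm:main}). We also treat constraints that are active at the optimum (Section~\ref{sec:active}) and unknown baseline values (Section~\ref{sec:unknown}), and we give lower bounds (Section~\ref{sec:lower}).

\subsection{Conservative Kernel Bandit (KB) Problem with Stage-wise Constraints}

\textbf{Kernel bandit.} Let $k$ be a kernel on a set $\X$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. In round $t\le T$, the learner chooses $x_t$ from a given set $\X_t\subseteq\X$ and observes
\[
y_t=f(x_t)+\xi_t,\qquad z_t=g(x_t)+\chi_t .
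\]
The reward $f\in\mathcal H$ and the constraint function $g\in\mathcal H$ are unknown. We also allow the single-function problem, in which $g=f$ and only $y_t$ is observed.

\textbf{Baseline actions and stage-wise constraint.} In each round the learner is told a baseline action $x_{b_t}\in\X_t$ and its value $q_{b_t}=g(x_{b_t})\ge0$. For a given $\alpha\in(0,1)$, the action $x_t$ is \textit{safe} if
\begin{equation}\label{eq:safe}
g(x_t)\ge h_t:=(1-\alpha)q_{b_t}.
\end{equation}
Prior knowledge in round $t$ is a class $\G_t\ni g$. By default, $\G_t=\{g':\|g'\|\le S,\ g'(x_{b_t})=q_{b_t}\}$. Theorem~\ref{thm:main} holds for any known threshold $h_t$ and any class $\G_t\ni g$ whose members satisfy $\|g'\|\le S$ and $g'(x_{b_t})\ge h_t$. It therefore includes the fixed-threshold problem of \citet{sui15}.

\textbf{Regret.} A safe action may be cut off from the baseline by unsafe ones. As in \citet{sui15}, we compare with the actions that can be reached by repeatedly learning $g$ to accuracy $\epsilon$ on the region already reached.

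\begin{definition}\label{def:reach}
A set $A\subseteq\X_t$ is \textit{$\epsilon$-closed} if it contains $x_{b_t}$ and every $x\in\X_t$ such that
\begin{equation}\label{eq:closed}
g'(x)\ge h_t\quad\text{for all }g'\in\G_t\text{ with }\sup_A|g'-g|\le\epsilon .
\end{equation}
Intersections of such sets are $\epsilon$-closed. The smallest one is the \textit{reachable set} $\A_t(\epsilon)$.
\end{definition}

With $f_t^\star(\epsilon)=\sup_{\A_t(\epsilon)}f$, the regret is $R_\epsilon(T)=\sum_{t=1}^T\big(f_t^\star(\epsilon)-f(x_t)\big)_+$. The set $\A_t(\epsilon)$ grows as $\epsilon$ decreases. Theorem~\ref{thm:exit} shows that a benchmark of this kind is unavoidable.

\begin{remark}\label{rem:path}
Suppose that $x$ is joined to $x_{b_t}$ by a path in $\X_t$ along which $\phi$ is continuous and $g\ge h_t+m$, where $m>\epsilon$. Then $x\in\A_t(\epsilon)$. Indeed, if $x'\in A$ and $g'$ is as in \eqref{eq:closed}, then $g'(x'')\ge g(x')-\epsilon-S\|\phi(x'')-\phi(x')\|$, so the path can be followed in finitely many short steps. In particular, if $g=f$ is linear and $\X_t$ is convex, as in \citet{source}, then $f_t^\star(\epsilon)$ is the global optimum whenever $\epsilon<\alpha q_{b_t}$. If $\G_t$ incorporates a Lipschitz bound and a safe seed set, the same argument shows that $\A_t(\epsilon)$ contains the reachable set of \citet{sui15}.
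\end{remark}

\subsection{Previous work}

\textbf{Kernel Bandits.} The standard analysis of GP-UCB gives regret $\tO(\gamma_T\sqrt T)$ \citep{srinivas,chowdhury}. Tuning the regularizer improves this but leaves a polynomial gap \citep{whitehouse}. The rate $\tO(\sqrt{T\gamma_T})$ is attained by layered or batched elimination \citep{valko,li}, and it is optimal for Mat\'ern kernels \citep{scarlett}. \citet{open} posed the problem of removing $\sqrt{\gamma_T}$ from online confidence bounds. \citet{lattimore} gave a negative answer for general sequential designs in continuous time, and \citet{jin} determined the cost of adaptively chosen action sets in linear bandits. Theorem~\ref{thm:conf} gives a positive answer once the estimator is changed and the design reads only its output. It makes no claim about ridge regression itself.

\textbf{Conservativeness and Safety.} Linear stage-wise constraints are studied by \citet{amani19}, \citet{khezeli}, \citet{source} and \citet{hutchinson}. \citet{pacchiano} also treat nonlinear classes, for constraints on randomized actions. For kernels, SafeOpt and StageOpt \citep{sui15,sui18} require $n\gtrsim\gamma_n^2/\epsilon^2$ times the cardinality of the reachable set. \citet{prajapat} remove the cardinality. Regret bounds are known under further assumptions \citep{amani20,losalka}. Our results differ from this work in three ways: 1) the requirement becomes $n\gtrsim\gamma_n/\epsilon^2$; 2) the leading regret term is $\sqrt{T\gamma_T}$; 3) both hold for every kernel, with no convexity or monotonicity, and with changing baselines. Our rule for selecting actions follows \citet{sui18} and \citet{prajapat}. The improvement comes from the estimator.

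\textbf{Adaptive Data Analysis.} We borrow two ideas. The first is that a holdout which rarely changes the answers can be reused, by a union bound over short transcripts \citep{dwork,blum}. The second is to answer from a public hypothesis that is corrected when it disagrees with hidden data \citep{hardt}. Applied directly, these ideas lose a power of the number of corrections, and adding noise loses a power of the number of queries \citep{russo}. The new ingredient here is a cascade of holdouts along which the number of corrections provably halves.

\subsection{Model Assumptions}

\textbf{Notation.} For a positive operator $V$, let $\|v\|_V^2=\ip{v}{Vv}$. Define
\[
V_t=I+\sum_{s<t}\phi(x_s)\otimes\phi(x_s),\qquad \sigma_t(x)=\|\phi(x)\|_{V_t^{-1}},\qquad
\gamma_n=\sup_{x_1,\dots,x_n}\tfrac12\log\det\big(I+[k(x_i,x_l)]_{i,l}\big).
\]
Thus $\sigma_t$ is the usual GP posterior standard deviation. We take $T\ge2$ and $\delta\in(0,1)$. We assume that the maxima used by the algorithms are attained and that all selections are measurable, which is automatic for finite $\X$.

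\begin{assumption}\label{as:noise}
The law of the noise depends only on the current action. That is, $\xi_t=\Xi(x_t,U_t)$ with $U_1,U_2,\dots$ independent and uniform on $[0,1]$, and $\E e^{a\Xi(x,U_1)}\le e^{a^2R^2/2}$ for all $a\in\mathbb R$ and $x\in\X$, where $R>0$. The same holds for $\chi_t$, with an independent uniform sequence.
\end{assumption}

\begin{assumption}\label{as:norm}
We have $k(x,x)\le1$ on $\X$, and $\|f\|,\|g\|\le S$.
\end{assumption}

\begin{assumption}\label{as:net}
There are known unit vectors $v_1,\dots,v_K\in\mathcal H$ such that every $x$ with $\phi(x)\ne0$ has an index $i(x)$ with $\big\|\phi(x)/\|\phi(x)\|-v_{i(x)}\big\|\le T^{-1/2}$.
\end{assumption}

For a finite domain one can take $K\le|\X|$. For Mat\'ern and squared exponential kernels on $[0,1]^d$, a grid gives $\log K=\mathcal O(\log T)$, with a constant depending on $d$ and the kernel. The notation $\tO$ hides $R$, $S$ and powers of $\log(KT/\delta)$.

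\begin{assumption}\label{as:env}
The objects $\X_t,x_{b_t},h_t,\G_t$ are functions of $f$, $g$, the past actions and independent randomness.
\end{assumption}

Assumption~\ref{as:noise} covers Gaussian and Bernoulli rewards, but it is stronger than the martingale condition of \citet{source}. Assumption~\ref{as:env} says that the environment does not react to the noise. It holds whenever the action sets and baselines are fixed in advance.

\section{Stage-wise Conservative Kernel UCB (SCKUCB) Algorithm}

SCKUCB maintains estimates $\hat f_t,\hat g_t$ and a set $\X_t^s$ of actions certified to be safe. While some certified action is poorly estimated, it plays such an action. Otherwise it plays optimistically within $\X_t^s$. Algorithm~\ref{alg:main} gives a summary. In the single-function problem, one estimator is run and $\hat g_t=\hat f_t$.

\begin{algorithm}[ht]
\caption{Stage-wise Conservative Kernel UCB (SCKUCB)}\label{alg:main}
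\textbf{Input:} $\delta,T,\epsilon$\;
\For{$t=1,\dots,T$}{
Obtain $\hat f_t$ and $\hat g_t$ from two independent copies of Algorithm~\ref{alg:est}\;
Form the estimated safe set $\X_t^s$ in \eqref{eq:safeset}\;
\eIf{some $x\in\X_t^s$ has $2\beta\sigma_t(x)>\epsilon$}{play such an $x$ (a conservative action)\;}{play $x_t\in\arg\max_{x\in\X_t^s}\hat f_t(x)+\beta\sigma_t(x)$\;}
Pass $y_t$ and $z_t$ to the two estimators\;
}
\end{algorithm}

\subsection{Algorithm description}

We first describe the estimator of $f$. Set $J=\lceil\log_2T\rceil$ and
\begin{equation}\label{eq:par}
\Lambda=\log\frac{8KTJ}{\delta},\quad \lambda=1+\log\frac{4T(J+1)}{\delta},\quad
\tau=4R\sqrt\Lambda+S\sqrt{2\lambda},\quad \beta=17J^{3/2}\tau .
\end{equation}
After $x_s$ is chosen, round $s$ is assigned to a \textit{fold} $j_s$, drawn independently and uniformly from $\{0,\dots,J\}$. For a unit vector $v\in\mathcal H$ in round $t$, define
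\begin{equation}\label{eq:weights}
V_{t,j}=\lambda I+\sum_{s<t:\,j_s=j}\phi(x_s)\otimes\phi(x_s),\qquad
(w_j)_s=\mathbf 1\{s<t,\ j_s=j\}\,\ip{v}{V_{t,j}^{-1}\phi(x_s)},
\end{equation}
and $\bar\sigma=\max_j\|v\|_{V_{t,j}^{-1}}$. Here $w_j\in\mathbb R^T$. With $y=(y_1,\dots,y_T)$, the number $\ip{w_j}{y}$ is the ridge estimate of $\ip vf$ from fold $j$. It involves past observations only.

The estimator answers with the estimate from fold $0$, minus $J$ correction terms. The vector $c_j$ at \textit{level} $j$ records the disagreements found so far between folds $j-1$ and $j$.

\begin{algorithm}[ht]
\caption{Cascade estimator, round $t$}\label{alg:est}
\textbf{State:} $c_1,\dots,c_J\in\mathbb R^T$, initially zero and kept across rounds\;
\For{$i=1,\dots,K$}{
Compute $w_0,\dots,w_J$ and $\bar\sigma$ for $v=v_i$ by \eqref{eq:weights}\;
\For{$j=1,\dots,J$}{
$u_j\leftarrow(w_{j-1}-w_j)/(\sqrt2\,\bar\sigma)$\;
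\While{$|\ip{u_j}{y-c_j}|>2\tau$}{$c_j\leftarrow c_j+\tau\sign(\ip{u_j}{y-c_j})\,u_j$ \quad(a \textit{correction} at level $j$)\;}
}
$a_{t,i}\leftarrow\ip{w_0}{y}-\sqrt2\,\bar\sigma\sum_{j=1}^J\ip{u_j}{c_j}$\;
}
Release $\hat f_t(x)=\|\phi(x)\|\,a_{t,i(x)}$, with $\hat f_t(x)=0$ if $\phi(x)=0$\;
\end{algorithm}

\begin{definition}
A sampling rule is \textit{blind} if $x_t$ is a function of $\hat f_1,\dots,\hat f_t$, the past actions, and a random seed $\omega$ independent of $(U_s,j_s)_{s\le T}$. The function may depend on $f$ in any way.
\end{definition}

\begin{theorem}\label{thm:conf}
Let Assumptions~\ref{as:noise}--\ref{as:net} hold. For every blind sampling rule, with probability at least $1-\delta$,
\[
|\hat f_t(x)-f(x)|\le\beta\,\sigma_t(x)\qquad\text{for all }t\le T\text{ and }x\in\X,
\]
where $\beta=\mathcal O\big(\log^{3/2}T\,\big(R\sqrt{\log(KT/\delta)}+S\sqrt{\log(T/\delta)}\big)\big)$ is given in \eqref{eq:par}. On the same event, at most $T/4$ corrections are made in total.
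\end{theorem}

The proof, in Appendix~\ref{app:conf}, rests on two observations. First, the folds other than fold $0$ affect the sampling only through the list of corrections, and each correction takes about $\Lambda$ nats to describe. Second, each correction at level $j+1$ increases the alignment of $c_{j+1}$ with the noise in folds $j$ and $j+1$, by an amount that has probability $e^{-\tau^2/2R^2}$ of arising by chance. Since $\tau^2\ge16R^2\Lambda$, triggering a correction needs more information than the correction reveals. The number of corrections therefore halves from level to level, and there are none at level $J$. Fold $J$ then has no influence on the design, while every answer stays within $\mathcal O(J\tau\bar\sigma)$ of the estimate from that fold.

\subsubsection{The estimated safe action set}

The learner certifies an action if it is safe for every function that is still plausible:
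\begin{equation}\label{eq:safeset}
\mathcal C_t=\{g'\in\G_t:|g'-\hat g_t|\le\beta\sigma_t\text{ on }\X\},\qquad
\X_t^s=\{x\in\X_t:g'(x)\ge h_t\ \ \forall g'\in\mathcal C_t\}.
\end{equation}
This set always contains $x_{b_t}$. For finite $\X$ and the default class $\G_t$, testing membership means minimizing a linear function over an ellipsoid intersected with a box. The estimator costs $J+1$ kernel regressions per round, plus the corrections.

\subsubsection{Conservative actions}

Let $\mathcal E$ be the event that $|\hat f_t-f|\le\beta\sigma_t$ and $|\hat g_t-g|\le\beta\sigma_t$ on $\X$ for all $t\le T$. Conservative actions serve to enlarge $\X_t^s$. When none is available, the enlargement is complete.

\begin{lemma}\label{lem:closed}
Under Assumptions~\ref{as:noise}--\ref{as:env}, $\Prob(\mathcal E)\ge1-2\delta$. On $\mathcal E$, every action in $\X_t^s$ is safe, and $\A_t(\epsilon)\subseteq\X_t^s$ in every round in which SCKUCB does not play a conservative action.
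\end{lemma}

\section{Regret Analysis}

Write $N_T^c$ for the set of rounds with a conservative action and $N_T$ for the remaining rounds. Following \citet{source}, we bound the two contributions separately.

\begin{proposition}\label{prop:dec}
The regret of SCKUCB satisfies
\[
R_\epsilon(T)\le\underbrace{\sum_{t\in N_T}\big(f_t^\star(\epsilon)-f(x_t)\big)_+}_{\text{Term I}}+\underbrace{2S\,|N_T^c|}_{\text{Term II}} .
\]
\end{proposition}

\begin{theorem}\label{thm:I}
On $\mathcal E$, every $t\in N_T$ has $f_t^\star(\epsilon)-f(x_t)\le2\beta\sigma_t(x_t)\le\epsilon$, and Term I is at most $4\beta\sqrt{T\gamma_T}$.
\end{theorem}

\begin{theorem}\label{thm:II}
We have $|N_T^c|\le n_\epsilon:=\max\{0\le n\le T:\ n\le16\beta^2\gamma_n/\epsilon^2\}$.
\end{theorem}

Together, these statements give the guarantee for SCKUCB.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:env} hold. With probability at least $1-2\delta$, SCKUCB satisfies \eqref{eq:safe} in every round, and
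\[
R_\epsilon(T)\le4\beta\sqrt{T\gamma_T}+2S\,n_\epsilon .
\]
On the same event, if $T>16\beta^2\gamma_T/\epsilon^2$, then the first round $t\in N_T$ satisfies $t\le n_\epsilon+1\le T$ and $f(x_t)\ge f_t^\star(\epsilon)-\epsilon$.
\end{theorem}

\begin{remark}\label{rem:rates}
For the Mat\'ern kernel on $[0,1]^d$ with smoothness $\nu>1/2$, one has $\gamma_n=\tO(n^{d/(2\nu+d)})$ \citep{vakili}. For the linear kernel on $\mathbb R^d$, one has $\gamma_n=\mathcal O(d\log(1+n))$. The table omits logarithms, including $\log K$. Its middle column shows what the same selection rule gives with self-normalized bounds \citep{abbasi}, with the regularizer tuned as in \citet{whitehouse}.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
 & Self-normalized bounds & Theorem~\ref{thm:main}\\
\midrule
Mat\'ern, leading regret term & $T^{(\nu+2d)/(2\nu+2d)}$ & $T^{(\nu+d)/(2\nu+d)}$\\
Mat\'ern, sample complexity & $\epsilon^{-2-2d/\nu}$ & $\epsilon^{-2-d/\nu}$\\
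Linear with $K$ actions, regret & $d\sqrt T+d^2/\epsilon^2$ & $\sqrt{dT}+d/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\begin{remark}
The margin need not be known. Run SCKUCB with $\epsilon_T=5\beta\max_{\sqrt T\le n\le T}\sqrt{\gamma_n/n}$. Then $n_{\epsilon_T}\le\sqrt T$, so $R_\epsilon(T)\le4\beta\sqrt{T\gamma_T}+2S\sqrt T$ for all $\epsilon\ge\epsilon_T$ simultaneously. For the kernels above, $\epsilon_T\to0$.
\end{remark}

\subsection{Active Side Constraint with Bandit Feedback}\label{sec:active}

When $g\ne f$, the best safe action may have no margin. We can compete with the exact constrained optimum if, as in \citet{pacchiano}, the learner draws $x_t$ from a distribution $p_t$ on $\X_t$ and the constraint is $\E_{p_t}g\ge h_t$. Let $f_t^{\rm mix}=\sup\{\E_pf:\E_pg\ge h_t\}$, and suppose that $\alpha q_{b_t}\ge m>0$ for all $t$.

We use the scaling rule of \citet{hutchinson}. Let $\tilde p_t$ maximize $\E_p[\hat f_t+\beta\sigma_t]$ subject to $\E_p[\hat g_t+\beta\sigma_t]\ge h_t$. If this is infeasible, let $\tilde p_t$ be the point mass at $x_{b_t}$. Put $W_t=2\beta\,\E_{\tilde p_t}\sigma_t$ and $\rho_t=m/(m+W_t)$. The distribution $p_t$ follows $\tilde p_t$ with probability $\rho_t$ and plays $x_{b_t}$ otherwise.

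\begin{theorem}\label{thm:mix}
Under Assumptions~\ref{as:noise}--\ref{as:env}, with probability at least $1-3\delta$, we have $\E_{p_t}g\ge h_t$ for all $t\le T$, and
\[
\sum_{t=1}^T\big(f_t^{\rm mix}-\E_{p_t}f\big)\le2\beta\Big(1+\frac{2S}m\Big)\Big(2\sqrt{T\gamma_T}+\sqrt{T\log(1/\delta)}\Big).
\]
\end{theorem}

\section{Unknown Baseline Reward}\label{sec:unknown}

Suppose that the learner is told $x_{b_t}$ but knows only that $q_{b_t}\ge0$. Take $\G_t=\{g':\|g'\|\le S,\ g'(x_{b_t})\ge0\}$, and replace $h_t$ by $(1-\alpha)g'(x_{b_t})$ in \eqref{eq:closed} and \eqref{eq:safeset}.

\begin{theorem}\label{thm:unknown}
With these changes, Theorem~\ref{thm:main} holds as stated. The path criterion of Remark~\ref{rem:path} holds whenever $m>(2-\alpha)\epsilon$.
\end{theorem}

Not knowing the baseline value thus changes the required accuracy by the factor $2-\alpha$. The same factor appears in the linear analysis of \citet{source}.

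\section{Lower Bounds}\label{sec:lower}

In this section the noise is Gaussian with variance $R^2$. The action set, the baseline and the class $\G$ do not change with time. An algorithm is \textit{$\delta$-safe} if, for every constraint function in $\G$, it satisfies \eqref{eq:safe} in all rounds with probability at least $1-\delta$. It need not be blind.

For Mat\'ern kernels on $[0,1]^d$ and no constraint, \citet{scarlett} prove that the worst-case expected regret is $\Omega(T^{(\nu+d)/(2\nu+d)})$, and that expected suboptimality $\epsilon$ requires $\Omega(\epsilon^{-2-d/\nu})$ samples. Their problem is the special case of ours in which $g$ is a known positive constant. Hence both Mat\'ern rates in Remark~\ref{rem:rates} are optimal up to logarithms.

The next three results address the benchmark, the additive term and the blindness condition.

\begin{theorem}\label{thm:exit}
Let $\X$ be finite. For every $g\in\G$, a $\delta$-safe algorithm plays outside $\A(\epsilon)$ during its first $n$ rounds with probability at most $|\X|\sqrt\delta\,e^{n\epsilon^2/(2R^2)}$.
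\end{theorem}

Thus, when $\delta\ll|\X|^{-2}$, even an algorithm tailored to the instance stays in $\A(R/\sqrt n)$ for $n$ rounds, with high probability. SCKUCB certifies all of this set at the cost of one factor of the information gain and logarithms. In general, that factor is necessary.

\begin{theorem}\label{thm:add}
Let $d\ge4$, $\alpha\in(0,1)$, $\epsilon=\alpha/20$, $\delta\le1/4$ and $R=S=1$. There is a set of $2d+1$ actions in $\mathbb R^{d+1}$ with the following property. For every $\delta$-safe algorithm there is a linear $f=g$ whose maximizer is in $\A(\epsilon)$, and for which
\[
R_\epsilon(T)\ge\tfrac15\min\big\{T,\lfloor d/(16\epsilon^2)\rfloor\big\}\quad\text{with probability at least }1/4 .
\]
\end{theorem}

For this action set, $n_\epsilon=\tO(d/\epsilon^2)$. Finally, an example in the spirit of \citet{lattimore} shows that Theorem~\ref{thm:conf} fails for every estimator if blindness is dropped.

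\begin{proposition}\label{prop:blind}
Let $d$ be large, $T=4d^4+1$ and $R=S=1$. There is a set of $3d+1$ actions in $\mathbb R^{2d}$, containing an action $x$, with the following property. For every estimator there are a linear $f$ and a sampling rule, which reads $f$ and the raw rewards, such that $|\hat f_T(x)-f(x)|\ge\sqrt{d/12}\,\sigma_T(x)$ with probability at least $1/3$.
\end{proposition}

\section{Conclusion}

A learner that reads its data only through the cascade estimator has confidence bounds within logarithmic factors of those for a fixed design. As a result, kernel bandits with a stage-wise constraint admit the sample complexity and the leading regret term of unconstrained kernel bandits. Some questions remain. The additive regret term is shown to be tight for one family of kernels, and not for each kernel. The constants and the factor $\log^{3/2}T$ have not been optimized, and the method has not been tested numerically. We also do not know whether Assumption~\ref{as:noise} can be relaxed to martingale noise.

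\appendix

\section{Proof of Theorem \ref{thm:conf}}\label{app:conf}

A \textit{query} is a pair $(t,i)$ with $t\le T$ and $i\le K$. The quantities $v,w_j,u_j,\bar\sigma$ refer to the query under discussion. They depend only on the query and on the past actions and fold labels. Write $\xi=(\xi_1,\dots,\xi_T)$.

\subsection{Deterministic facts}

From \eqref{eq:weights},
\[
\|w_j\|^2=\ip{v}{V_{t,j}^{-1}(V_{t,j}-\lambda I)V_{t,j}^{-1}v}\le\bar\sigma^2 .
\]
The vectors $w_{j-1}$ and $w_j$ have disjoint supports, so $\|u_j\|\le1$. Both $u_j$ and $c_j$ are supported on past rounds in folds $j-1$ and $j$. Next,
\[
\ip{w_j}{y-\xi}=\ip{v}{V_{t,j}^{-1}(V_{t,j}-\lambda I)f}=\ip vf-\lambda\ip{v}{V_{t,j}^{-1}f}.
\]
Since $\|f\|_{V_{t,j}^{-1}}\le S/\sqrt\lambda$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bias}
|\ip{w_j}{y-\xi}-\ip vf|\le\sqrt\lambda\,S\bar\sigma,\qquad\text{and hence}\qquad|\ip{u_j}{y-\xi}|\le\sqrt{2\lambda}\,S\le\tau .
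\end{equation}

\begin{lemma}\label{lem:pot}
Let $\Psi_j=2\ip{c_j}{\xi}-\|c_j\|^2$. Each correction at level $j$ increases $\Psi_j$ by at least $\tau^2$. Throughout round $t$, we have $\Psi_j\le\sum_{s<t}\xi_s^2$. In particular, every while loop terminates.
\end{lemma}

\begin{proof}
Let $\varsigma$ be the sign used in the correction. Then $\varsigma\ip{u_j}{y-c_j}>2\tau$, so $\varsigma\ip{u_j}{\xi-c_j}>\tau$ by \eqref{eq:bias}. The change in $\Psi_j$ is
\[
2\tau\varsigma\ip{u_j}{\xi-c_j}-\tau^2\|u_j\|^2\ge\tau^2 .
\]
The upper bound follows from $2ab-a^2\le b^2$, applied to each coordinate $s<t$.
\end{proof}

When the answer $a_{t,i}$ is computed, $|\ip{u_j}{y-c_j}|\le2\tau$ for every $j$. Since $\sqrt2\,\bar\sigma\sum_ju_j=w_0-w_J$,
\begin{equation}\label{eq:tel}
|a_{t,i}-\ip{w_J}{y}|=\sqrt2\,\bar\sigma\,\Big|\sum_{j=1}^J\ip{u_j}{y-c_j}\Big|\le2\sqrt2\,J\tau\bar\sigma .
\end{equation}

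\subsection{Replaying the interaction}

A \textit{script} $\pi$ is a finite list of triples (query, level, sign). There are $(2KTJ)^n$ scripts of length $|\pi|=n$.

For $1\le j\le J$, the \textit{$(j,\pi)$-replay} runs the sampling rule and Algorithm~\ref{alg:est} with the same seed $\omega$, labels $(j_s)$ and uniforms $(U_s)$ as the real run, but with one change. At each level $l\ge j$, the while loop is omitted. In its place, the update $c_l\leftarrow c_l+\tau\varsigma u_l$ is applied once for each entry of $\pi$ that names the current query and level $l$, using that entry's sign $\varsigma$. The replay has its own actions $x_s'$ and its own noise $\xi_s'=\Xi(x_s',U_s)$. Primes denote quantities in a replay. Its remaining while loops terminate by Lemma~\ref{lem:pot}.

Replays have two properties.

\begin{enumerate}
\item[(P1)] If $\pi$ is the list of all corrections made at levels $\ge j$ in the real run, then the $(j,\pi)$-replay coincides with the real run. This follows by induction over the queries.

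\item[(P2)] Fix $j$ and $\pi$. Let $\mathcal F^j$ be generated by $\omega$, all the labels, and the variables $U_s\mathbf 1\{j_s<j\}$. Then all actions, weights and correction vectors of the $(j,\pi)$-replay are $\mathcal F^j$-measurable. Conditionally on $\mathcal F^j$, the variables $\xi_s'$ with $j_s\ge j$ are independent and $R$-sub-Gaussian.
\end{enumerate}

To verify (P2), consider where the replay reads observations. The loop at a level $l<j$ reads folds $l-1$ and $l$. The formula for $a_{t,i}$ reads fold $0$. The sampling rule is blind and reads none. So no observation from a fold $\ge j$ is ever read, which proves measurability. Given $\mathcal F^j$, the $U_s$ with $j_s\ge j$ are still independent and uniform, and the actions $x_s'$ are fixed. Assumption~\ref{as:noise} now gives the second claim.

\begin{lemma}\label{lem:events}
With probability at least $1-3\delta/4$, all of the following hold.
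\begin{enumerate}
\item[(a)] In the real run, $\xi_s^2\le2R^2\Lambda$ for every $s\le T$.
\item[(b)] For every $1\le j<J$ and every script $\pi$, the final value of $\Psi'_{j+1}$ in the $(j,\pi)$-replay is at most $2R^2\Lambda(|\pi|+1)$.
\item[(c)] In the $(J,\emptyset)$-replay, $|\ip{w_J'}{\xi'}|\le R\sqrt{2\Lambda}\,\bar\sigma'$ at every query.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $e^{-\Lambda}=\delta/(8KTJ)$. The action $x_s$ is independent of $U_s$, so (a) fails with probability at most $2Te^{-\Lambda}\le\delta/4$.

For (b), fix $j$ and $\pi$, and let $c$ be the final value of $c'_{j+1}$. It is $\mathcal F^j$-measurable and supported on folds $j$ and $j+1$. By (P2),
\[
\E\Big[\exp\Big(\frac{\Psi'_{j+1}}{2R^2}\Big)\,\Big|\,\mathcal F^j\Big]
=\E\Big[\exp\Big(\frac{\ip{c}{\xi'}}{R^2}-\frac{\|c\|^2}{2R^2}\Big)\,\Big|\,\mathcal F^j\Big]\le1 .
\]
By Markov's inequality, the bound for $(j,\pi)$ fails with probability at most $e^{-\Lambda(|\pi|+1)}$. Summing over $j$ and $\pi$ gives at most
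\[
J\sum_{n\ge0}(2KTJ)^ne^{-\Lambda(n+1)}\le2Je^{-\Lambda}\le\delta/4 .
\]

For (c), the vector $w_J'$ is $\mathcal F^J$-measurable, is supported on fold $J$, and has norm at most $\bar\sigma'$. By (P2) and a union bound over the queries, (c) fails with probability at most $2KTe^{-\Lambda}\le\delta/4$.
\end{proof}

\subsection{Counting the corrections}

Let $F_j$ be the total number of corrections at level $j$ in the real run. Put $M_j=\sum_{l\ge j}F_l$ and $M_{J+1}=0$.

\begin{lemma}\label{lem:halve}
On the event of Lemma~\ref{lem:events}, $M_1\le T/4$ and $M_J=0$.
\end{lemma}

\begin{proof}
Fix $1\le j<J$. Statement (b) holds for all scripts at once, so it applies to the script in (P1), which has length $M_j$. Together with Lemma~\ref{lem:pot}, this gives
\[
\tau^2F_{j+1}\le\Psi_{j+1}\le2R^2\Lambda(M_j+1).
\]
Since $\tau^2\ge16R^2\Lambda$, we obtain $F_{j+1}\le(M_j+1)/8$. If $M_j=0$, then $F_{j+1}=0$. So in all cases $F_{j+1}\le M_j/4$.

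We claim that $M_{j+1}\le M_j/2$ for $1\le j\le J$. This is trivial for $j=J$. If $j<J$ and the claim holds for $j+1$, then
\[
M_{j+1}=F_{j+1}+M_{j+2}\le\tfrac14M_j+\tfrac12M_{j+1},
\]
which proves it for $j$.

In particular, $M_1=F_1+M_2\le F_1+M_1/2$. By Lemma~\ref{lem:pot} and (a),
\[
M_1\le2F_1\le2\|\xi\|^2/\tau^2\le T/4 .
\]
Therefore $M_J\le2^{-(J-1)}T/4<1$.
\end{proof}

\subsection{Comparing a fold with the whole sample}

The next lemma uses the trace exponential method of \citet{aw}.

\begin{lemma}\label{lem:folds}
With probability at least $1-\delta/4$, we have $V_{t,j}\succeq V_t/(2(J+1))$ for all $t\le T$ and $0\le j\le J$.
\end{lemma}

\begin{proof}
Gram--Schmidt orthogonalization gives vectors $\psi_s\in\mathbb R^T$ with the same inner products as the $\phi(x_s)$, where $\psi_s$ depends only on $x_1,\dots,x_s$. Fix $j$, and put
\[
p=\frac1{J+1},\qquad X_s=\big(p/2-\mathbf 1\{j_s=j\}\big)\psi_s\psi_s^\top .
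\]
Condition on everything that precedes the draw of $j_s$, including $x_s$, and let $r=\|\psi_s\|^2\le1$. The conditional mean of $e^{X_s}$ is the identity on $\psi_s^\perp$. Its eigenvalue along $\psi_s$ is
\[
e^{pr/2}(1-p+pe^{-r})\le e^{pr/2-p(1-e^{-r})}\le1,
\]
because $1-e^{-r}\ge r/2$ on $[0,1]$.

By the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$, the process $\tr\exp(\sum_{s<t}X_s)$ is a nonnegative supermartingale that starts at $T$. By the maximal inequality, it exceeds $4T(J+1)/\delta$ with probability at most $\delta/(4(J+1))$. Otherwise, $\sum_{s<t}X_s\preceq(\lambda-1)I$ for all $t$. In $\mathcal H$, this reads
\[
V_{t,j}\succeq I+\frac p2\sum_{s<t}\phi(x_s)\otimes\phi(x_s)\succeq\frac p2V_t .
\]
A union bound over $j$ completes the proof.
\end{proof}

\subsection{Completing the proof}

Work on the events of Lemmas~\ref{lem:events} and~\ref{lem:folds}, which hold together with probability at least $1-\delta$. The total number of corrections is $M_1\le T/4$. Since $M_J=0$, property (P1) shows that the real run is the $(J,\emptyset)$-replay. By (c) and \eqref{eq:bias}, at every query,
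\[
|\ip{w_J}{y}-\ip vf|\le\big(R\sqrt{2\Lambda}+S\sqrt\lambda\big)\bar\sigma\le\tau\bar\sigma .
\]
Lemma~\ref{lem:folds} gives $\bar\sigma\le2\sqrt J\,\|v\|_{V_t^{-1}}$. Combining these bounds with \eqref{eq:tel},
\begin{equation}\label{eq:net}
|a_{t,i}-\ip{v_i}{f}|\le(2\sqrt2\,J+1)\tau\bar\sigma\le8J^{3/2}\tau\,\|v_i\|_{V_t^{-1}} .
\end{equation}

Now fix $x$. If $\phi(x)=0$, then $f(x)=\hat f_t(x)=0$. Otherwise, let $e=\phi(x)/\|\phi(x)\|$ and $i=i(x)$. As $I\preceq V_t\preceq TI$,
\[
\|e-v_i\|_{V_t^{-1}}\le\|e-v_i\|\le T^{-1/2}\le\|e\|_{V_t^{-1}} .
\]
Hence \eqref{eq:net} yields
\[
|a_{t,i}-\ip ef|\le(16J^{3/2}\tau+S)\|e\|_{V_t^{-1}}\le\beta\|e\|_{V_t^{-1}} .
\]
Multiplying by $\|\phi(x)\|$ proves the theorem. \qed

\section{Proof of Lemma \ref{lem:closed}}

We check that the actions are blind for the estimator of $f$. Include in the seed $\omega$ the randomness of the environment and, when there are two streams, the uniforms and labels of the $g$-stream. Then $\hat g_t$ (in the two-stream case), $\sigma_t$, and the objects in Assumption~\ref{as:env} are functions of $\omega$ and the past actions. So $x_t$ is a function of these and $\hat f_t$. The same argument applies with the streams exchanged. Two applications of Theorem~\ref{thm:conf} give $\Prob(\mathcal E)\ge1-2\delta$.

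On $\mathcal E$ we have $g\in\mathcal C_t$, so every action in $\X_t^s$ is safe. Suppose that no conservative action is played in round $t$. Then every $g'\in\mathcal C_t$ satisfies $|g'-g|\le2\beta\sigma_t\le\epsilon$ on $\X_t^s$. If $x\in\X_t$ satisfies \eqref{eq:closed} with $A=\X_t^s$, it follows that $g'(x)\ge h_t$ for all $g'\in\mathcal C_t$, that is, $x\in\X_t^s$. Also $x_{b_t}\in\X_t^s$. Thus $\X_t^s$ is $\epsilon$-closed, and it contains $\A_t(\epsilon)$. \qed

\section{Proofs of Proposition \ref{prop:dec} and Theorems \ref{thm:I}--\ref{thm:main}}

Proposition~\ref{prop:dec} follows from $|f|\le S$.

We use the potential bound of \citet{srinivas}. For every set $B$ of rounds,
\begin{equation}\label{eq:ell}
\sum_{t\in B}\sigma_t^2(x_t)\le4\gamma_{|B|}.
\end{equation}
To see this, let $\tilde\sigma_t\ge\sigma_t$ be computed from the earlier rounds in $B$ only. Since $\tilde\sigma_t\le1$, we have $\tilde\sigma_t^2\le2\log(1+\tilde\sigma_t^2)$. By the matrix determinant lemma,
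\[
\sum_{t\in B}\log\big(1+\tilde\sigma_t^2(x_t)\big)=\log\det\big(I+[k(x_s,x_t)]_{s,t\in B}\big)\le2\gamma_{|B|}.
\]

\textbf{Bounding Term I.} Let $t\in N_T$. On $\mathcal E$, Lemma~\ref{lem:closed} gives $\A_t(\epsilon)\subseteq\X_t^s$. By the choice of $x_t$,
\[
f_t^\star(\epsilon)\le\hat f_t(x_t)+\beta\sigma_t(x_t)\le f(x_t)+2\beta\sigma_t(x_t).
\]
Moreover, $2\beta\sigma_t(x_t)\le\epsilon$ because $t\in N_T$. By the Cauchy--Schwarz inequality and \eqref{eq:ell}, Term I is at most $2\beta\sqrt{4T\gamma_T}$. This proves Theorem~\ref{thm:I}.

\textbf{Bounding Term II.} Every $t\in N_T^c$ has $\sigma_t^2(x_t)>\epsilon^2/(4\beta^2)$. With $n=|N_T^c|$, inequality \eqref{eq:ell} gives $n\epsilon^2/(4\beta^2)\le4\gamma_n$. Hence $n\le n_\epsilon$, which proves Theorem~\ref{thm:II}.

For Theorem~\ref{thm:main}, safety follows from Lemma~\ref{lem:closed}, since $x_t\in\X_t^s$ in every round. The regret bound is the sum of the two terms. If $T>16\beta^2\gamma_T/\epsilon^2$, then $n_\epsilon<T$. One of the first $n_\epsilon+1$ rounds therefore lies in $N_T$, and Theorem~\ref{thm:I} applies to it. \qed

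\section{Proof of Theorem \ref{thm:mix}}

Add the learner's coins to the seed. As in Lemma~\ref{lem:closed}, $\Prob(\mathcal E)\ge1-2\delta$. On $\mathcal E$, every $p$ with $\E_pg\ge h_t$ is feasible in the problem that defines $\tilde p_t$. Therefore
\[
\E_{\tilde p_t}f\ge f_t^{\rm mix}-W_t,\qquad \E_{\tilde p_t}g\ge h_t-W_t .
\]
We have $g(x_{b_t})\ge h_t+m$ and $(1-\rho_t)m=\rho_tW_t$. It follows that $\E_{p_t}g\ge h_t$, and that
\[
f_t^{\rm mix}-\E_{p_t}f\le\rho_tW_t+2S(1-\rho_t)=\Big(1+\frac{2S}m\Big)\rho_tW_t\le2\beta\Big(1+\frac{2S}m\Big)\E_{p_t}\sigma_t .
\]
Since $0\le\sigma_t\le1$, the Azuma--Hoeffding inequality gives, with probability at least $1-\delta$,
\[
\sum_t\E_{p_t}\sigma_t\le\sum_t\sigma_t(x_t)+\sqrt{T\log(1/\delta)} .
\]
Finally, $\sum_t\sigma_t(x_t)\le2\sqrt{T\gamma_T}$ by \eqref{eq:ell}. \qed

\section{Proof of Theorem \ref{thm:unknown}}

The proof of Lemma~\ref{lem:closed} uses three facts about the condition ``$x$ is safe for $g'$''. The same condition appears in \eqref{eq:closed} and \eqref{eq:safeset}. It agrees with \eqref{eq:safe} when $g'=g$. It holds for $x=x_{b_t}$ and every $g'\in\G_t$. All three facts remain true, and the rest of the proof of Theorem~\ref{thm:main} is unchanged.

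For the path criterion, let $A$ be $\epsilon$-closed and let $g'\in\G_t$ satisfy $\sup_A|g'-g|\le\epsilon$. Since $x_{b_t}\in A$, every $x'\in A$ on the path and every $x''\in\X_t$ satisfy
\[
g'(x'')-(1-\alpha)g'(x_{b_t})\ge m-(2-\alpha)\epsilon-S\|\phi(x'')-\phi(x')\| .
\]
The right side is nonnegative for short enough steps, so $A$ contains the whole path. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem \ref{thm:exit}}

Let $A=\A(\epsilon)$ and $x\notin A$. Since $A$ is $\epsilon$-closed, some $g_x\in\G$ has $\sup_A|g_x-g|\le\epsilon$ and makes $x$ unsafe. We compare the problems with constraint functions $g$ and $g_x$. When there are two streams, $f$ is the same in both.

Let $E_x$ be the event that the first action outside $A$ is $x$ and that it is played by round $n$. Then $\Prob_{g_x}(E_x)\le\delta$. Let $L=d\Prob_g/d\Prob_{g_x}$ be the likelihood ratio of the observations made in the first $n$ rounds and before the first exit from $A$. These observations and the algorithm's coins determine $E_x$. Under $\Prob_{g_x}$, each factor of $L$ has conditional second moment at most $e^{\epsilon^2/R^2}$. By the Cauchy--Schwarz inequality,
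\[
\Prob_g(E_x)=\E_{g_x}[L\mathbf 1_{E_x}]\le\sqrt\delta\,e^{n\epsilon^2/(2R^2)} .
\]
Summing over $x\notin A$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:add}}

Let $e_0,\dots,e_d$ be the standard basis, and put $\rho=\alpha/5=4\epsilon$. The actions are the baseline $e_0$, the \textit{targets} $e_1,\dots,e_d$, and the \textit{probes} $(1-\rho)e_0+\rho e_i$ for $1\le i\le d$. Take $\G=\{\theta:\|\theta\|\le1,\ \theta_0=1/4\}$, so that $h=(1-\alpha)/4$. Let $\theta^0=e_0/4$ and $\theta^i=e_0/4+e_i/2$, with corresponding laws $\Prob_0$ and $\Prob_i$.

For every $\theta\in\G$, each probe has value at least $(1-\rho)/4-\rho=h$. So all probes are reachable. If $\theta\in\G$ is within $\epsilon$ of $\theta^i$ at probe $i$, then $\theta_i\ge1/4\ge h$. Hence, under $\theta^i$, the optimal action $e_i$ is reachable. The other targets are unsafe, and every action that is not a target has regret at least $1/4-\rho/4\ge1/5$.

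Let $n=\min\{T,\lfloor d/\rho^2\rfloor\}$. Stop the process after $n$ rounds, or when the first target is chosen, before its reward is seen. Let $E_i$ be the event that this target is $e_i$, and let $n_i$ count the plays of probe $i$. The Kullback--Leibler divergence of the stopped law $\Prob_0$ from the stopped law $\Prob_i$ is $\E_0[n_i]\rho^2/8$. The events $E_i$ are disjoint, so Pinsker's and Jensen's inequalities give
\[
\frac1d\sum_{i=1}^d\Prob_i(E_i)\le\frac1d+\sqrt{\frac{n\rho^2}{16d}}\le\frac12 .
\]
Choose $i$ with $\Prob_i(E_i)\le1/2$. A different target is played with probability at most $\delta\le1/4$. So with probability at least $1/4$, no target is played in the first $n$ rounds, and then $R_\epsilon(T)\ge n/5$. \qed

\subsection{Proof of Proposition \ref{prop:blind}}

Let $e_1,\dots,e_d,e_1',\dots,e_d'$ be orthonormal. The actions are the $e_i$, the $(e_i'\pm e_i)/\sqrt2$, and $x=d^{-1/2}\sum_ie_i'$. Put $n=2d^3$. Draw independently $a_i\sim\mathcal N(0,1)$, $b_i\sim\mathcal N(0,d^2)$ and a uniform sign $\varsigma$. Let
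\[
f=n^{-1/2}\sum_i(a_ie_i+b_ie_i').
\]
Then $\|f\|\le1$ with probability $1-o(1)$ as $d\to\infty$.

The rule first plays each $e_i$ a total of $n$ times. The rescaled average reward is $Y_i=a_i+\mathcal N(0,1)$. The residual $r_i=a_i-Y_i/2$ is $\mathcal N(0,1/2)$ and is independent of $Y_i$. The rule sets $s_i=\varsigma\sign(r_i)$ and plays $(e_i'+s_ie_i)/\sqrt2$ a total of $n$ times. The rescaled average is $Z_i=b_i+s_ia_i+\zeta_i$, where $\zeta_i\sim\mathcal N(0,2)$. This uses $2dn=T-1$ rounds.

The vector $x$ is a linear combination of the $2d$ actions played, with squared coefficients summing to $3$. Hence $\sigma_T^2(x)\le3/n$.

Define $D_i=Z_i-s_iY_i/2=b_i+\varsigma|r_i|+\zeta_i$. Apart from independent within-block residuals, the data are equivalent to $(Y,s,D)$. The pair $(Y,s)$ is independent of $(\varsigma,D)$. Given $(|r_i|)_i$, the two laws of $D$ for $\varsigma=\pm1$ are Gaussian with covariance $(d^2+2)I$. Their means are at distance $2\|r\|$, which is $\mathcal O(\sqrt d)$ in expectation. So no function of the data identifies $\varsigma$ with probability above $1/2+o(1)$.

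On the other hand, $\E|r_i|=1/\sqrt\pi$. By the law of large numbers, in probability,
\[
\sqrt{nd}\,f(x)=\sum_ib_i=\sum_iD_i-\varsigma d/\sqrt\pi+o(d).
\]
Since $1/\sqrt\pi>1/2$, an estimate of $f(x)$ with error below $\frac12\sqrt{d/n}$ identifies $\varsigma$, outside an event of probability $o(1)$. Thus, with probability at least $1/2-o(1)$,
\[
|\hat f_T(x)-f(x)|\ge\tfrac12\sqrt{d/n}\ge\sqrt{d/12}\,\sigma_T(x).
\]
By averaging, this holds with probability at least $1/3$ for some fixed $\varsigma$ and some fixed $f$ with $\|f\|\le1$. \qed

\end{document}
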